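\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The relaxation order in the exchange method]
{The relaxation order in the exchange method for semi-infinite polynomial programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exchange algorithm of Wang and Guo solves a semi-infinite polynomial
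program by applying Lasserre's relaxation to a growing finite set of cuts. We
ask whether the relaxation order stays bounded. For regular constraints and a
generic objective we prove a dichotomy, decided by the sign of one eigenvalue.
Either a fixed order reaches the optimum, or the best error at order $d$, over
all choices of cuts, is $\Theta(d^{-2})$. In the second case the order needed
by the algorithm grows at least exponentially with the number of iterations.
This happens on open sets of problems, among them $2\times2$ polynomial matrix
inequalities. Without regularity, every rational exponent in $(0,2]$ occurs.
\end{abstract}
\maketitle

\section{Introduction}

A \emph{semi-infinite polynomial programming} (SIPP) problem has the form
\[
(P):\left\{
\begin{aligned}
f^*:=\min_{x\in X}&\ f(x)\\
\text{s.t.}&\ g(x,u)\ge0,\ \forall\,u\in U,
\end{aligned}\right.
\]
where $X=\{x\in\RR^n\mid\theta_0(x)\ge0,\dots,\theta_m(x)\ge0\}$, the functions
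$f,g,\theta_i$ are polynomials, and $U\subseteq\RR^p$ is semialgebraic. We
always suppose that the feasible set $K$ is nonempty and that
$\theta_0=R^2-\|x\|^2$ for some $R>0$. The polynomials $g(\cdot,u)$ are called
\emph{cuts}.

The exchange method \cite{BF,HK} replaces $U$ by a finite set $U_k$, solves the
resulting problem $(P_k)$, and adds a most violated cut. Wang and Guo \cite{WG}
turned it into a global method for nonconvex SIPP by solving $(P_k)$ with
Lasserre's semidefinite (SDP) relaxations \cite{Las}. They also applied it to
polynomial matrix inequalities (PMI) and, after homogenization, to noncompact
index sets. Hu and Nie \cite{HuNie} developed a method of this kind for
generalized semi-infinite programs. The choice of Lasserre's relaxation is
justified in \cite[Remark 3.2]{WG} by its generic finite convergence
\cite{NieOpt}. Guo and Sun \cite{GS} remarked that it is unclear whether generic
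data in $(P)$ guarantee that the subproblems get solved.

Suppose that every $(P_k)$ does get solved at some relaxation order. The cost
of the method then depends on how large this order is. \emph{Does the
relaxation order stay bounded as cuts are added? If not, how fast must it
grow?} We have not found this question in the literature.

Much is known for a fixed finite list of constraints. Lower bounds on the
order, obtained from Markov type inequalities, go back to Stengle \cite{Ste};
see also Baldi and Slot \cite{BS}. Upper bounds were recently improved in
\cite{GKV,HVZ}, and sharp degree bounds are the subject of \cite{BGH,ZG}.
Explicit bounds on the exact order under the classical optimality conditions
are given in \cite{Exact}. These results do not settle the question. The upper
bounds depend on the list of constraints, which here changes with $k$. The
examples of slow convergence are necessarily nongeneric, by \cite{NieOpt}.
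Finite convergence under the standard optimality conditions also holds for the
matrix hierarchy for PMI problems (Huang and Nie \cite{HuangNie}). For
infinitely many constraints, Hu, Klep and Nie \cite{HKN} proved a
Positivstellensatz, which gives asymptotic convergence.

We answer the question for generic problems. Let $e_d$ be the infimum of the
errors of Lasserre's relaxation of order $d$, taken over all finite sets of
cuts. Assume that $U$ is compact, that the extended Mangasarian--Fromovitz
constraint qualification holds, and that $f$ is generic. We attach a number
$\kappa\neq0$ to the minimizer. When the Lagrange multiplier is unique,
$\kappa$ is the least eigenvalue, on the tangent space, of the Hessian of the
Lagrangian \emph{with the active indices held fixed}. Our main result, Theorem
\ref{th:main}, states the following.
\begin{itemize}
\item If $\kappa>0$, then $e_d=0$ for large $d$. If the active constraints
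also have linearly independent gradients, then a single order solves every
sufficiently fine discretization exactly.
\item If $\kappa<0$, then $c\,d^{-2}\le e_d\le C\,d^{-2}$ for large $d$. In
every run of the exchange method, solving $(P_k)$ needs order at least
$c\beta^k$, where $\beta>1$.
\end{itemize}

The central step is the lower bound (Theorem \ref{th:lower}). It remains true
if the certificates may contain products of cuts and arbitrary nonnegative
multipliers. In contrast with the case of finitely many constraints, it holds
on open sets of data. For cuts that are affine in $x$, it holds on an open set
of objectives exactly when $K$ is not a polytope (Corollary
\ref{cor:polytope}). For a quadratic problem in two variables, we show that
$(P_k)$ needs order at least $2^k/68$. In that example the Jacobian relaxation
of $(P_k)$, which \cite{WG} avoids because of its size, is exact at a size
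polynomial in $k$.

Section \ref{sec:sdp} contains the upper and lower bounds on $e_d$. Section
\ref{sec:compact} proves the dichotomy and applies it to PMI problems. Section
\ref{sec:noncompact} treats noncompact index sets and problems without a
constraint qualification. Two lemmas on polynomials are proved in the
appendices.

\vspace{8pt}\noindent{\bf Notation.}
We write $\RR[x]_d$ for the polynomials of degree at most $d$, and $\|h\|$ for
the Euclidean norm of the coefficients of $h$. SOS means sum of squares, and
$\cone$ means the set of finite nonnegative combinations. The integer $D\ge2$
bounds the degrees in $x$ of $f$, $g$ and the $\theta_i$, and $B$ is the ball
$\{\theta_0\ge0\}$. The letters $c,C$ stand for positive constants that depend
only on the problem and may change from line to line. A property is
\emph{generic} if it holds outside a semialgebraic set of lower dimension. We
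use basic semialgebraic geometry \cite{BCR} freely.

\section{SDP relaxations with infinitely many cuts}\label{sec:sdp}

In this section and the next, $U$ is compact.

\subsection{Lasserre's SDP relaxation}
For $V\subseteq U$ let
\[
\cG(V)=\{\theta_0,\dots,\theta_m\}\cup\{g(\cdot,u)\mid u\in V\},
\qquad \cG=\cG(U).
\]
The set $\cG$ is a compact semialgebraic subset of $\RR[x]_D$. Its elements
are the \emph{constraints}. The \emph{violation} at $x$ is
$\nu(x)=\max\{0,\max_{q\in\cG}(-q(x))\}$.

Let $Q_d(V)$ be the cone of finite sums of polynomials $\sigma q$ of degree at
most $2d$, where $\sigma$ is SOS and $q\in\cG(V)\cup\{1\}$. Let $Q_d^0$ be the
subcone that uses only $q\in\{1,\theta_0\}$. Define
\[
\rho_d(V)=\sup\{\gamma\mid f-\gamma\in Q_d(V)\},\qquad e_d=f^*-\rho_d(U).
\]
For finite $V$, the number $\rho_d(V)$ is Lasserre's bound of order $d$ for
\[
f^{\min}(V)=\min\{f(x)\mid q(x)\ge0\ \ \forall\,q\in\cG(V)\}.
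\]
The \emph{exact order} $\ord(V)$ is the least $d$ with $\rho_d(V)=f^{\min}(V)$,
or $\infty$ if there is none. Each certificate uses finitely many cuts, so
$\rho_d(U)$ is the supremum of $\rho_d(V)$ over finite $V$.

\begin{lemma}\label{lem:ball}
For each $d\ge1$ there is a constant $C_d$ such that
\begin{enumerate}
\item[(a)] $C_d\|h\|+h\in Q_d^0$ for all $h\in\RR[x]_{2d}$;
\item[(b)] for all $h\in\RR[x]_d$ and $a\in B$,
\[
C_d\|h\|\,\|x-a\|^2+h-h(a)-\nabla h(a)^T(x-a)\in Q_d^0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Scale so that $R=1$. Induction with
$1-x_i^2x^{2\beta}=(1-x_i^2)+x_i^2(1-x^{2\beta})$ gives
$1-x^{2\beta}\in Q^0_{|\beta|}$. Part (a) follows from
\[
2\pm2x^\beta x^\gamma=(x^\beta\pm x^\gamma)^2+(1-x^{2\beta})+(1-x^{2\gamma}).
\]
For (b), put $y=x-a$. The Taylor remainder is a combination of the polynomials
$y_iy_jx^\beta$ with $|\beta|\le d-2$, and its coefficients are $O(\|h\|)$.
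Now use
\[
y_i^2+y_j^2\pm2y_iy_jx^\beta=(y_i\pm y_jx^\beta)^2+y_j^2(1-x^{2\beta}).
\qedhere
\]
\end{proof}

By (a), the constant $1$ is an interior point of $Q_d(V)$ in $\RR[x]_{2d}$. The
separation theorem therefore gives, for $h\in\RR[x]_{2d}$,
\begin{equation}\label{eq:dual}
\sup\{\gamma\mid h-\gamma\in Q_d(V)\}
=\inf\{L(h)\mid L(1)=1,\ L\ge0\text{ on }Q_d(V)\},
\end{equation}
where $L$ runs over linear functionals on $\RR[x]_{2d}$. So the moment
relaxation also has the value $\rho_d(V)$. In particular, the flat truncation
test used in \cite{WG} cannot succeed at an order below $\ord(V)$.

We will use the following result of Marshall and Nie.

\begin{theorem}[{\cite[Theorem 9.5.3]{Mar}, \cite[Theorem 3.1]{NieOpt}}]
\label{th:MN}
Let $F,h_1,\dots,h_s\in\RR[x]$, where some $h_j$ has the form $R'-\|x\|^2$. Let
$F_{\min}$ be the minimum of $F$ on $\{h_1\ge0,\dots,h_s\ge0\}$. Suppose that at
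every global minimizer the active gradients are linearly independent, their
multipliers are positive, and the Hessian of the Lagrangian is positive
definite on the orthogonal complement of these gradients. Then
$F-F_{\min}=\sigma_0+\sum_j\sigma_jh_j$ with all $\sigma_j$ SOS.
\end{theorem}

\subsection{An upper bound on the error}
We need an upper bound whose constant does not depend on the number of cuts.
For finitely many constraints we claim nothing new; see \cite{BGH,HVZ,ZG}. The
proof uses SOS kernels, as Gribling, de Klerk and Vera \cite{GKV} do on the
hypercube.

\begin{theorem}\label{th:upper}
Suppose that $f\ge f^*-C_0\nu^\alpha$ on $B$, where $C_0>0$ and
$0<\alpha\le1$. Then $e_d=O(d^{-2\alpha})$.
\end{theorem}
\begin{proof}
Let $L$ be a linear functional on $\RR[x]_{2D}$ that is nonnegative on $Q_D(U)$
and has $L(1)=1$. Put $a=(L(x_1),\dots,L(x_n))$ and
\[
s=L(\|x-a\|^2)=L(\|x\|^2)-\|a\|^2 .
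\]
Since $s\ge0$ and $L(\theta_0)\ge0$, we have $a\in B$. Lemma \ref{lem:ball}(b)
gives $|L(h)-h(a)|\le Cs$ for all $h\in\cG\cup\{f\}$. Since $L\ge0$ on $\cG$,
it follows that $\nu(a)\le Cs$.

Let $N\ge1$ be an integer and $\tau=N^{-2}$. From
$\nu^\alpha\le\tau^\alpha+\tau^{\alpha-1}\nu$ we get
\[
L(f)\ge f(a)-Cs\ge f^*-C_0\tau^\alpha-\lambda s,
\qquad\lambda:=C\tau^{\alpha-1}.
\]
Moreover $s\le L(\|x-z\|^2)$ for every $z\in\RR^n$. Put
$F=f-f^*+2C_0\tau^\alpha$. As $L$ was arbitrary, \eqref{eq:dual} shows that
\begin{equation}\label{eq:prox}
F+\lambda\|x-z\|^2\in Q_D(U)\qquad\text{for all }z\in\RR^n.
\end{equation}

Take $K_z,S,W$ from Lemma \ref{lem:kernel}. Multiply \eqref{eq:prox} by $K_z$
and sum over $z$, to get $SF+\lambda W\in Q_{CN}(U)$. By the same lemma,
$C\tau+(1-S)F$ and $\lambda(C\tau-W)$ lie in $Q^0_{CN}$. Adding the three
polynomials gives $f-f^*+C\tau^\alpha\in Q_{CN}(U)$.
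\end{proof}

\subsection{A lower bound on the error}
For $x\in K$ define
\begin{align*}
A(x)&=\{q\in\cG\mid q(x)=0\},\qquad
N(x)=\cone\{\nabla q(x)\mid q\in A(x)\},\\
T(x)&=\{v\in\RR^n\mid\exists\,C\ \ \forall\,q\in\cG:\
|\nabla q(x)^Tv|\le C\sqrt{q(x)}\},\\
\Lambda(x)&=\{\ell\in\cone A(x)\mid\nabla\ell(x)=\nabla f(x)\}.
\end{align*}
The set $T(x)$ is a linear subspace of $N(x)^\perp$, and serves as the tangent
space. The polynomials $f-\ell$ with $\ell\in\Lambda(x)$ are the Lagrangians at
$x$.

\begin{defi}
A point $x\in K$ is \emph{regular} if some $w\in\RR^n$ satisfies
$\nabla q(x)^Tw>0$ for all $q\in A(x)$. The constraints are \emph{regular} if
every point of $K$ is regular.
\end{defi}

This is the extended Mangasarian--Fromovitz condition. At a regular minimizer
$x^*$, the set $\Lambda(x^*)$ is nonempty by the KKT theorem \cite{HK}. It is
compact, because pairing with $w$ bounds the sum of the multipliers. Put
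\[
\kappa(x^*)=\max_{\ell\in\Lambda(x^*)}\ \min_{v\in T(x^*),\ \|v\|=1}
v^T\nabla^2(f-\ell)(x^*)\,v,
\]
with $\kappa(x^*)=+\infty$ if $T(x^*)=\{0\}$.

In local arguments we translate the point under study to the origin and write
$T=T(0)$. The special form of $\theta_0$ plays no role there. Let
\[
\Omega_t=\{tv+t^2y\mid v\in T,\ y\in\RR^n,\ \|v\|\le1,\ \|y\|\le1\}.
\]

\begin{lemma}\label{lem:local}
Suppose that $0\in K$ is regular.
\begin{enumerate}
\item[(a)] We have $\dist(x,K)\le C\nu(x)$ for $x$ near $0$.
\item[(b)] There are $w\in\RR^n$ and $a>0$ such that $q(x)\ge cs^2$ for all
$q\in\cG$ and all points
\begin{equation}\label{eq:arcs}
x=sv+s^2(w+y),\qquad v\in T,\ y\in\RR^n,\quad |s|,\|v\|,\|y\|\le a.
\end{equation}
\item[(c)] There is a constant $C_1$ with the following property. Let
$0<t\le1$, and call $q\in\cG$ \emph{small} if $q(0)\le C_1t^2$. A constraint
that is not small is nonnegative on $\Omega_t$. If $q$ is small, then on
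$\|v\|,\|y\|\le1$, $v\in T$, the function $(v,y)\mapsto q(tv+t^2y)$ is bounded
in absolute value by $Ct^2$ and is $Ct^2$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a unit vector $w$ as in the definition of regularity. Since $\cG$ is
compact, there is $c_0>0$ such that every $q\in\cG$ satisfies
\begin{equation}\label{eq:alt}
q(0)\ge c_0\quad\text{or}\quad\nabla q(0)^Tw\ge c_0.
\end{equation}
The same alternative holds with $c_0/2$ throughout a fixed ball around $0$.
Hence $x+2\nu(x)w/c_0\in K$ for $x$ near $0$, which proves (a).

Using a basis of $T$, we get
\begin{equation}\label{eq:sqrt}
|\nabla q(0)^Tv|\le C\|v\|\sqrt{q(0)}\le\tfrac14q(0)+C^2\|v\|^2
\qquad(v\in T,\ q\in\cG).
\end{equation}
If $a\le1$, Taylor's formula now gives
$q(x)\ge\frac34q(0)+s^2(\nabla q(0)^Tw-Ca)$ at the points \eqref{eq:arcs}. By
\eqref{eq:alt}, part (b) holds for small $a$.

In the same way $q\ge\frac34q(0)-Ct^2$ on $\Omega_t$, and this determines $C_1$.
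If $q$ is small, then \eqref{eq:sqrt} gives $|\nabla q(x)^Tv|\le Ct\|v\|$ for
$x\in\Omega_t$ and $v\in T$. The Lipschitz bound follows. Together with
$q(0)\le C_1t^2$, it gives the bound on the values.
\end{proof}

If the constraints are regular, then (a) and compactness give
\begin{equation}\label{eq:eb}
\dist(x,K)\le C\nu(x)\quad\text{and}\quad f(x)\ge f^*-C\nu(x)
\qquad(x\in B).
\end{equation}

We prove the lower bound for a larger class of certificates. Let $Q_d^+$ be
the cone of finite sums of products $\sigma q_1\cdots q_j$ of degree at most
$2d$, where $j\ge0$, the $q_i$ lie in $\cG$, and $\sigma$ is any polynomial that
is nonnegative on $\RR^n$. Put
\[
e_d^+=f^*-\sup\{\gamma\mid f-\gamma\in Q_d^+\}.
\]
Then $0\le e_d^+\le e_d$. The cone $Q_d^+$ contains the certificates of
Schm\"udgen type. It also contains certificates that integrate
$\sigma(x,u)g(x,u)$ over $u$, as in \cite{HKN}, because the integral of a
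function with values in a finite-dimensional convex cone lies in that cone.

\begin{theorem}\label{th:lower}
Suppose that $(P)$ has a regular global minimizer $x^*$ with $\kappa(x^*)<0$.
Then $e_d^+\ge c\,d^{-2}$ for all $d\ge1$.
\end{theorem}
\begin{proof}
The idea is that on a scale much finer than $1/d$ the multipliers of a
certificate are almost constant. A very accurate certificate therefore
produces a single Lagrangian whose Hessian is positive semidefinite on $T$.

Let $x^*=0$ and $f^*=0$. The sequence $e_d^+$ is nonincreasing. So if the claim
fails, there are a sequence of orders $d\to\infty$ and numbers $\eps=\eps_d>0$
with
\[
f+\eps=\sum_iP_i,\qquad d^2\eps\to0,
\]
where each $P_i$ is a product as in the definition of $Q_d^+$. Define $t>0$ by
$t^2=\sqrt\eps/d$. Then $dt\to0$ and $\eps=o(t^2)$.

Sort the products by the number of their factors $q_1,\dots,q_j$ that are small
in the sense of Lemma \ref{lem:local}(c). Let $I_0$, $I_1$, $I_2$ index the
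products with no small factor, exactly one, and at least two. Write
\[
P_i=R_iq_i\quad(i\in I_1),\qquad P_i=R_iq_iq_i'\quad(i\in I_2),
\]
where $q_i,q_i'$ are small. Each $R_i$ has degree at most $2d$ and is
nonnegative on $K$.

\emph{Step 1: bounds on the $R_i$.} The points \eqref{eq:arcs} are feasible for
both signs of $s$, so $\nabla f(0)\perp T$. Hence $f\le Cs^2$ at these points.
Let $\eta$ be as in Lemma \ref{lem:bern}. For large $d$ and $|s|\ge\eta/d$ we
have $\eps\le s^2$, so $\sum_iP_i\le Cs^2$. All the $P_i$ are nonnegative at
these points, and every constraint is at least $cs^2$. Therefore
\[
\sum_{i\in I_1}|R_i|\le C,\qquad\sum_{i\in I_2}|R_i|\le Cs^{-2}\le Cd^2
\]
at the points \eqref{eq:arcs} with $|s|\ge\eta/d$. Lemma \ref{lem:bern} gives,
for $x\in\Omega_t$,
\begin{equation}\label{eq:R}
\sum_{I_1}R_i(0)\le C,\qquad
\sum_{I_1}|R_i(x)-R_i(0)|\le Cdt,\qquad
\sum_{I_2}|R_i(x)|\le Cd^2.
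\end{equation}

\emph{Step 2: freezing the multipliers.} Put $\ell_d=\sum_{I_1}R_i(0)q_i$. On
$\Omega_t$, the products indexed by $I_0$ are nonnegative and the small
constraints are $O(t^2)$. So \eqref{eq:R} yields
\begin{equation}\label{eq:frozen}
f-\ell_d\ge-\eps-Cdt^3-Cd^2t^4=-o(t^2)\qquad\text{on }\Omega_t.
\end{equation}
The weights $R_i(0)$ are nonnegative with bounded sum, and $q_i(0)\le C_1t^2$.
Regard the weights as a measure on the compact set $\cG$ and pass to a weakly
convergent subsequence. The limit measure is supported on $A(0)$, so
$\ell_d\to\ell\in\cone A(0)$.

\emph{Step 3: the limit.} Put $h_d=f-\ell_d$. Average \eqref{eq:frozen} over the
two points $\pm tv+t^2y$ of $\Omega_t$. This gives
\[
h_d(0)+t^2\left(\nabla h_d(0)^Ty+\tfrac12v^T\nabla^2h_d(0)v\right)\ge-o(t^2).
\]
Since $h_d(0)=-\ell_d(0)\le0$, we obtain in the limit
\[
\nabla(f-\ell)(0)^Ty+\tfrac12v^T\nabla^2(f-\ell)(0)v\ge0
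\qquad(v\in T,\ \|v\|,\|y\|\le1).
\]
Taking $v=0$ shows that $\ell\in\Lambda(0)$. Taking $y=0$ then shows that
$\kappa(0)\ge0$, a contradiction.
\end{proof}

\section{The relaxation order for SIPP with compact set $U$}\label{sec:compact}

\subsection{A dichotomy for the exchange algorithm}
We study the following scheme. Algorithm 3.1 of \cite{WG}, which adds the most
violated cuts at all minimizers of $(P_k)$, is a special case.

\begin{alg}\label{alg}
Exchange method.

\noindent\textbf{Input:} A finite set $U_0\subseteq U$ and a tolerance
$\epsilon\ge0$. Set $k=0$.
\begin{enumerate}
\item Compute a minimizer $x^k$ of the problem $(P_k)$ that defines
$f^{\min}(U_k)$.
\item Compute a minimizer $u^k$ of $g(x^k,\cdot)$ on $U$. If
$g(x^k,u^k)\ge-\epsilon$, return $x^k$.
\item Choose a finite set $U_{k+1}\subseteq U$ containing $U_k\cup\{u^k\}$,
increase $k$ by one, and repeat.
\end{enumerate}
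\end{alg}

\begin{defi}
The objective $f$ is \emph{nondegenerate} if $(P)$ has a regular minimizer
$x^*$ such that
\begin{enumerate}
\item[(N1)] $f(x)\ge f^*+c\|x-x^*\|^2$ on $K$;
\item[(N2)] $\nabla f(x^*)$ is an interior point of $N(x^*)$ in the space
$T(x^*)^\perp$;
\item[(N3)] $\kappa(x^*)\ne0$.
\end{enumerate}
\end{defi}

\begin{theorem}\label{th:main}
Suppose that the constraints are regular. Then a generic $f\in\RR[x]_D$ is
nondegenerate. For nondegenerate $f$, put $\kappa=\kappa(x^*)$.
\begin{enumerate}
\item[(a)] If $\kappa>0$, then $e_d=0$ for large $d$. Suppose in addition that
the constraints in $A(x^*)$ have linearly independent gradients at $x^*$. Then
there are $d_0$ and $\delta_0>0$ such that $\ord(V)\le d_0$ for every finite
$\delta_0$-dense subset $V$ of $U$. In particular, $\ord(U_k)\le d_0$ for all $k$
if $U_0$ is $\delta_0$-dense.
\item[(b)] If $\kappa<0$, then
\[
c\,d^{-2}\le e_d^+\le e_d\le C\,d^{-2}\qquad\text{for large }d.
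\]
There is $\beta>1$ such that every run of Algorithm \ref{alg} satisfies
\[
\ord(U_k)\ge c\,\beta^k .
\]
If the run stops at iteration $k$ with tolerance $\epsilon>0$, then
$\ord(U_k)\ge c\,\epsilon^{-1/2}$.
\end{enumerate}
\end{theorem}

We prepare the proof with three results. The dimension counts in the first are
of the kind used in \cite{DIL} and \cite{BHP}. Its part (b) shows that
regularity is itself a generic condition.

\begin{prop}\label{prop:generic}
\begin{enumerate}
\item[(a)] If the constraints are regular, then a generic $f\in\RR[x]_D$ is
nondegenerate.
\item[(b)] For all but finitely many $\tau\in\RR$, the constraints
$\{q+\tau\mid q\in\cG\}$ are regular.
\end{enumerate}
\end{prop}
\begin{proof}
(a) The nondegenerate objectives form a semialgebraic set, so it suffices to
show that they are dense. Partition $K$ into finitely many semialgebraic $C^2$
manifolds $M$. Let $x\in M$ and $v\in T_xM$. Evaluating the constraints along a
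curve in $M$ with velocity $v$ gives
\[
0\le q(x)+s\nabla q(x)^Tv+Cs^2\qquad(|s|\le s_0,\ q\in\cG).
\]
After enlarging $C$ we may take $s=-\nabla q(x)^Tv/(2C)$. Hence
\begin{equation}\label{eq:strata}
T_xM\subseteq T(x)\subseteq N(x)^\perp .
\end{equation}

Let $Z_M$ be the set of pairs $(x,\xi)$ such that $x\in M$, $\xi\in N(x)$, and
$\xi$ is not an interior point of $N(x)$ in $(T_xM)^\perp$. Its fibers over $M$
have dimension less than $n-\dim M$, so $\dim Z_M<n$. Given $f$, we can
therefore choose an arbitrarily small $b\in\RR^n$ outside the images of all the
$Z_M$ under the map $(x,\xi)\mapsto\xi-\nabla f(x)$.

Let $x^*\in M$ minimize $f+b^Tx$ on $K$. Then $\nabla f(x^*)+b$ lies in
$N(x^*)$, and by the choice of $b$ it is an interior point in
$(T_{x^*}M)^\perp$. So both inclusions in \eqref{eq:strata} are equalities at
$x^*$, and (N2) holds. Now add $t\|x-x^*\|^2$ to the objective, with $t>0$. This
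gives (N1), preserves (N2), and increases $\kappa(x^*)$ by $2t$. Thus (N3) fails
for at most one value of $t$.

(b) Put $\varphi(x)=\min_{q\in\cG}q(x)$. Let $Y$ be the set of points $x$ at
which $0$ is a convex combination of gradients of constraints attaining this
minimum. Partition $Y$ into finitely many connected $C^1$ manifolds on which
$\varphi$ is $C^1$. If $q(x)=\varphi(x)$, then $q-\varphi$ has a minimum at $x$, so
$q$ and $\varphi$ have the same derivative at $x$ along the manifold. By the
definition of $Y$, this derivative is zero. Hence $\varphi(Y)$ is finite. If
$-\tau\notin\varphi(Y)$, the shifted constraints are regular by the separation
theorem.
\end{proof}

\begin{prop}\label{prop:positive}
Part (a) of Theorem \ref{th:main} holds.
\end{prop}
\begin{proof}
Write $T=T(x^*)$, $r=\dim T^\perp$ and $\mathcal A=\cone A(x^*)$.

\emph{Step 1: aggregating the active constraints.} The linear map
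$J:\ell\mapsto\nabla\ell(x^*)$ sends the relative interior of $\mathcal A$ onto
that of $N(x^*)$. By (N2), $\Lambda(x^*)$ meets the relative interior of
$\mathcal A$. Taking a convex combination with a maximizer in the definition
of $\kappa$, we find $\ell\in\Lambda(x^*)$ in the relative interior of
$\mathcal A$ such that $\nabla^2(f-\ell)(x^*)$ is positive definite on $T$.

We claim that $\ell=\ell_1+\dots+\ell_r$, where $\ell_i\in\mathcal A$ and the
$J\ell_i$ form a basis of $T^\perp$. If $r=0$, regularity gives
$A(x^*)=\emptyset$ and $\ell=0$. If $r>0$, then $J\ell\ne0$, because $J\ell$ is
an interior point of the pointed cone $N(x^*)$. Choose an $r$-dimensional
subspace $\mathcal W$ of $\operatorname{span}\mathcal A$ that contains $\ell$ and
on which $J$ is injective. Then $\ell$ is an interior point of
$\mathcal A\cap\mathcal W$ in $\mathcal W$. So we may take a basis
$\ell_1,\dots,\ell_r$ of $\mathcal W$ with sum $\ell$ and with every $\ell_i$
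close to $\ell/r$.

\emph{Step 2: a certificate with a margin.} Put
\[
F_\eta=f-f^*-\eta\,(\|x-x^*\|^2+\ell).
\]
Consider the minimization of $F_\eta$ subject to $\ell_1,\dots,\ell_r\ge0$. For
some $\eta_0>0$ and all $0<\eta\le\eta_0$, the optimality conditions of Theorem
\ref{th:MN} hold at $x^*$, with all multipliers equal to $1-\eta$. In
particular, $x^*$ has an open neighborhood $O$ such that $F_{\eta_0}>0$ at the
points of $O\setminus\{x^*\}$ where all $\ell_i\ge0$. The same then holds for
every smaller $\eta$.

By (N1), the compact set $\{x\notin O\mid\theta_0+1\ge0,\ f\le f^*\}$ misses $K$.
So it is covered by finitely many sets $\{q_j+\delta<0\}$, with $q_j\in\cG$ and
$0<\delta\le1$. Include $\theta_0$ among the $q_j$. For small $\eta>0$, the point
$x^*$ is then the only minimizer of $F_\eta$ subject to all $\ell_i\ge0$ and all
$q_j+\delta\ge0$. The constraints $q_j+\delta$ are inactive at $x^*$. Theorem
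\ref{th:MN} gives SOS polynomials $\sigma_i,\tau_j$ with
\begin{equation}\label{eq:margin}
F_\eta=\sigma_0+\sum_{i=1}^r\sigma_i\ell_i+\sum_j\tau_j(q_j+\delta).
\end{equation}
Hence $f-f^*\in Q_d(U)$ for large $d$, that is, $e_d=0$.

Evaluating \eqref{eq:margin} at $x^*$ shows that $\sigma_0$ and the $\tau_j$
vanish there, and hence so do their gradients. Differentiating then gives
$\sigma_i(x^*)=1-\eta$ for $i\ge1$.

\emph{Step 3: fine discretizations.} Now suppose that the active gradients are
linearly independent. By (N2) we have $A(x^*)=\{a_1,\dots,a_r\}$, and in Step 1
we may take $\ell_i=\lambda_ia_i$ with $\lambda_i>0$. Consider any sequence of
finite sets $V\subseteq U$ that converges to $U$ in the Hausdorff metric. It
suffices to show that eventually $\ord(V)\le d_0$, with $d_0$ independent of the
sequence.

Let $x'$ be a minimizer of the problem defining $f^{\min}(V)$. Then
$\nu(x')\to0$ and $f(x')\le f^*$, so $x'\to x^*$. The constraints of $\cG(V)$
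that are active at $x'$ accumulate only at $a_1,\dots,a_r$. So the
Mangasarian--Fromovitz condition eventually holds at $x'$, with a fixed
direction $w$, and there are KKT multipliers with bounded sum. Group the active
constraints according to the nearest $a_i$. This gives
\[
\nabla f(x')=\sum_{i=1}^r\nabla\ell_i'(x'),\qquad
\ell_i'\in\cone\cG(V),\quad\ell_i'(x')=0,
\]
where every limit point of $\ell_i'$ is a multiple of $a_i$. Linear
independence forces $\ell_i'\to\ell_i$.

Choose $q_j'\in\cG(V)$ with $q_j'\to q_j$. Put $\sigma_i'(x)=\sigma_i(x-x'+x^*)$,
and define $\tau_j'$ in the same way. By \eqref{eq:margin}, the polynomials
\[
E=f-f(x')-\eta\|x-x'\|^2-\sigma_0'-\sum_{i=1}^r(\sigma_i'+\eta)\ell_i'
-\sum_j\tau_j'(q_j'+\delta)
\]
tend to $0$, and their degrees are bounded independently of the sequence. The
last paragraph of Step 2 gives $E(x')=0$ and $\nabla E(x')=0$. By Lemma
\ref{lem:ball}(b), $\eta\|x-x'\|^2+E$ eventually lies in $Q_{d_0}^0$ for a fixed
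$d_0$. After enlarging $d_0$ we get $f-f(x')\in Q_{d_0}(V)$.
\end{proof}

To pass from accuracy to iteration counts we use a packing argument. A related
argument, for total variation minimization, is due to Flinth, de Gournay and
Weiss \cite{FGW}.

\begin{lemma}\label{lem:pack}
Suppose that the constraints are regular and that (N1) and (N2) hold. Then
every run of Algorithm \ref{alg} satisfies $f^*-f^{\min}(U_k)\le C2^{-ck}$.
\end{lemma}
\begin{proof}
Let $x^*=0$ and $f^*=0$. Every $\xi\in N(0)$ is the gradient at $0$ of a
polynomial that vanishes at $0$ and is nonnegative on $K$. So
$\xi^Tx\ge-C_\xi\|x\|^2$ on $K$. By (N2), this applies to
$\xi=\nabla f(0)\pm cb$, where $b$ runs over an orthonormal basis of $T^\perp$.
Together with (N1), it gives
\[
\|x\|^2+\dist(x,T)\le Cf(x)\qquad(x\in K).
\]
Suppose that $\nu(x^k)\le\delta$. By \eqref{eq:eb} and $f(x^k)\le0$, there is a
point of $K$ within distance $C\delta$ of $x^k$ at which $f\le C\delta$. Hence
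$x^k\in\Omega_t$ with $t=C\sqrt\delta$. Write $x^k=tv^k+t^2y^k$ accordingly.

Let $j<k$ be two iterations with violations in $(\delta/2,\delta]$. The cut
$q=g(\cdot,u^j)$ satisfies $q(x^j)<-\delta/2$ and $q(x^k)\ge0$. If $t\le1$, then
$q$ is small by Lemma \ref{lem:local}(c). Its Lipschitz bound shows that
$(v^j,y^j)$ and $(v^k,y^k)$ are at distance at least $c$. If $t>1$, then
$\delta\ge c$, and $x^j,x^k$ are themselves at distance at least $c$. In both
cases the points lie in a fixed bounded set. So at most $C$ iterations have
their violation in $(\delta/2,\delta]$, whatever $\delta$ is.

It follows that $\nu(x^j)\le C2^{-ck}$ for some $j\le k$. Finally,
$f^{\min}(U_k)\ge f(x^j)\ge-C\nu(x^j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Propositions \ref{prop:generic} and \ref{prop:positive}, only (b) remains.
The bounds on $e_d^+$ and $e_d$ follow from Theorem \ref{th:lower}, and from
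Theorem \ref{th:upper} with \eqref{eq:eb}. If $d=\ord(U_k)$ is finite, then
\[
f^*-f^{\min}(U_k)=f^*-\rho_d(U_k)\ge e_d\ge c\,d^{-2}.
\]
The left side is at most $C2^{-ck}$ by Lemma \ref{lem:pack}. If the run stops at
iteration $k$, it is also at most $C\epsilon$, by \eqref{eq:eb}.
\end{proof}

\subsection{An explicit example}

\begin{example}\label{ex:parabola}
Let
\begin{equation}\label{eq:parabola}
\left\{\begin{aligned}
\min_{x\in\RR^2}&\ f(x)=x_2-\tfrac12x_1^2\\
\text{s.t.}&\ g(x,u)=x_2-2ux_1+u^2\ge0,\ \forall\,u\in[-1,1],\\
&\ 2-x_1^2-x_2^2\ge0.
\end{aligned}\right.
\end{equation}
The feasible set is the part of the disc where $x_2\ge x_1^2$. The constraints
are regular, and $f$ is nondegenerate with $x^*=0$. Here $T(0)$ is the
$x_1$-axis, $\Lambda(0)=\{x_2\}$ and $\kappa=-1$. Run the algorithm of \cite{WG}
from $U_0=\{0\}$. We claim that
\begin{equation}\label{eq:68}
\ord(U_k)\ge2^k/68 .
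\end{equation}

We first find the iterates. The minimizers of $(P_0)$ are $(\pm\sqrt2,0)$, so
$U_1=\{0,\pm1\}$. Let $t=2^{-k}$, and suppose that
$U_k=\{0,\pm1,\pm\frac12,\dots,\pm2t\}$. The points $x_\pm=(\pm t,0)$ are
feasible for $(P_k)$, with value $-t^2/2$. Every other feasible point has a
larger value. For $|x_1|\le t$ this follows from $x_2\ge0$, and for
$t<|x_1|\le2t$ from $x_2\ge4t(|x_1|-t)$. For $|x_1|>2t$, a cut with
$|u|\le|x_1|\le2|u|$ gives $x_2\ge\frac34x_1^2$. So the algorithm adds the
indices $\pm t$, and the description of $U_k$ follows by induction.

Let $k\ge2$, and suppose that $\rho_d(U_k)=-t^2/2$. The feasible set has
interior points, so the supremum is attained \cite{Las}. In a certificate for
$f+t^2/2$, let $\sigma$ be the multiplier of $g(\cdot,2t)$. This cut is inactive
at $x_-$, so $\sigma(x_-)=0$. Comparing gradients at $x_+$ gives
$\sigma(x_+)=1/4$.

The circle $x_1^2+x_2^2-t^2=x_2/4$ passes through $x_\pm$ and lies in
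$X\cap\{x_2\le1/2\}$. On its upper arc $x_2\ge0$ we have, for $|u|\ge2t$,
\[
2ux_1-u^2\le2x_1^2-\tfrac12u^2\le2(x_1^2-t^2)\le\tfrac12x_2 .
\]
So this arc is feasible for $(P_k)$, and $g(x,2t)\ge x_2/2$ on it. We also have
$f+t^2/2=\frac78x_2+\frac12x_2^2\le\frac98x_2$ there. Hence $\sigma\le9/4$ on the
upper arc.

On the circle, $\sigma$ is a trigonometric polynomial of degree at most $2d$,
with a double zero at $x_-$. Let $M$ be its maximum. By Bernstein's inequality,
its second derivative is at most $4d^2M$. The lower arc has angle
$2\arctan(8t)\le16t$, so $\sigma\le512\,d^2t^2M$ on it. If $d<2^k/68$, this is
less than $M/9$. Then $M$ is attained on the upper arc, so $M\le9/4$ and
$\sigma(x_+)<1/4$. This contradiction proves \eqref{eq:68}, which is trivial for
$k\le1$.

The violation at iteration $k\ge1$ is $4^{-k}$. With the tolerance $10^{-4}$ used
in the experiments of \cite{WG}, the run stops at $k=7$, where \eqref{eq:68} is
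still harmless. With tolerance $10^{-8}$ it stops at $k=14$, and the order
exceeds $240$.\hfill$\square$
\end{example}

\begin{remark}
In this example the Jacobian relaxation \cite{NieJac} of $(P_k)$ is exact at an
order polynomial in $k$. Let $q_1,\dots,q_{2k+2}$ be the constraints. The added
equations are
\[
\frac{\partial f}{\partial x_i}\prod_jq_j=0,\qquad
\det(\nabla f,\nabla q_i)\prod_{j\ne i}q_j=0 .
\]
They have degree $O(k)$ and finitely many complex solutions. So the ideal $I$
that they generate has $\dim\RR[x]/I=O(k^2)$.

We argue as in \cite{Lau}. Let $\gamma<f^{\min}(U_k)$ and split $\RR[x]/I$ into
local algebras. At a feasible point, $f-\gamma$ is a square. At a nonreal
point, $-1$ is a square. At an infeasible real point, $-1$ is a square times
some $q_j$. Since every element is a difference of two squares, $f-\gamma$ has a
certificate modulo $I$, and its degree can be taken to be $O(k^2)$. Hermann's
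bound \cite[Appendix]{MM} bounds the degrees of the multipliers of the
equations by a polynomial in $k$. As $n=2$, the SDP has size polynomial in $k$.
So the comparison made in \cite[Remark 3.2]{WG} is reversed here for large $k$.
\end{remark}

\subsection{Application to PMI problems}
In \cite{WG}, a constraint $G(x)\succeq0$ is replaced by the cuts
$g(x,u)=u^TG(x)u$ with $\|u\|=1$. Let $x^*$ be a regular minimizer in the
interior of $X$. Write $G'[v]$ for the derivative of $G$ at $x^*$ in the
direction $v$, and let the columns of $E$ form a basis of $\ker G(x^*)$. Then
\[
T(x^*)=\{v\mid E^TG'[v]E=0\}.
\]
The inclusion $\subseteq$ is clear. For the converse, let $u'$ be the component
of $u$ orthogonal to the kernel. Then $u^TG(x^*)u\ge c\|u'\|^2$, while
$u^TG'[v]u=O(\|u'\|)$ if $E^TG'[v]E=0$.

The elements of $\Lambda(x^*)$ are the polynomials $\langle Y,G(x)\rangle$, where
$Y\succeq0$ is a matrix Lagrange multiplier. If $Y$ is unique, then $\kappa$ is
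the least eigenvalue on $T(x^*)$ of the first term of the form
\begin{equation}\label{eq:sosc}
v^T\nabla^2\big(f-\langle Y,G\rangle\big)(x^*)\,v
+2\big\langle Y,\ G'[v]\,G(x^*)^\dagger\,G'[v]\big\rangle,
\end{equation}
where $\dagger$ denotes the pseudoinverse. The second order sufficient condition
for PMI problems concerns the whole form \cite{Sha}. Under that condition,
constraint nondegeneracy and strict complementarity at every minimizer, the
matrix hierarchy of \cite{HL,SH} converges finitely \cite{HuangNie}. Theorem
\ref{th:lower} shows that scalar cuts, however many, cannot supply the second
term of \eqref{eq:sosc} at any finite order.

\begin{example}
Replace the cuts in \eqref{eq:parabola} by
$G(x)=\begin{bmatrix}x_2&x_1\\x_1&1\end{bmatrix}\succeq0$. The feasible set is
unchanged. The matrix hierarchy is exact at order two, because
\[
f=(1,-x_1)\,G(x)\,(1,-x_1)^T+\tfrac12x_1^2 .
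\]
But $\kappa=-1$, so scalar cuts give $e_d=\Theta(d^{-2})$.

The same rate holds after every small perturbation of $R$ and of $f$ and $G$
within degree $D$. Indeed, regularity persists, and the minimizers stay near
$0$. There $\nabla f\ne0$ and $G_{22}>0$, so $G$ has corank one at a minimizer.
Hence $T$ is a line close to the $x_1$-axis, and the unique $\ell\in\Lambda$ is
close to $x_2$. So $\kappa$ is close to $-1$, and Theorems \ref{th:upper} and
\ref{th:lower} apply.\hfill$\square$
\end{example}

For linear matrix inequalities, and more generally for affine cuts, we can say
exactly when the slow case occurs.

\begin{cor}\label{cor:polytope}
Suppose that $g$ is affine in $x$, that the constraints are regular, and that
$K$ lies in the interior of $X=B$. If $K$ is a polytope, then for generic $f$ we
have $e_d=0$ for large $d$. Otherwise, case (b) of Theorem \ref{th:main} holds on
a nonempty open subset of $\RR[x]_D$.
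\end{cor}
\begin{proof}
All active constraints are affine, so $\kappa$ is the least eigenvalue of
$\nabla^2f(x^*)$ on $T(x^*)$. Suppose that $K$ is a polytope and $f$ is
nondegenerate. By the KKT theorem, $N(x^*)$ is the inner normal cone of $K$ at
$x^*$. By (N2), $T(x^*)=N(x^*)^\perp$, which is the direction space of the
smallest face containing $x^*$. Then (N1) gives $\kappa>0$.

Suppose that $K$ is not a polytope. By \eqref{eq:strata}, the set
$Z=\{x\in K\mid T(x)=\{0\}\}$ is finite. So $K$ is not the convex hull of $Z$, and
some linear function $b^Tx$ has none of its minimizers over $K$ in $Z$. Fix a
small $\eta>0$. Every $f$ close to $b^Tx-\eta\|x\|^2$ has no minimizer in $Z$ and
has a negative definite Hessian on $B$. Hence $\kappa<0$. The nondegenerate
objectives contain an open dense subset of this neighborhood.
\end{proof}

\section{The relaxation order for SIPP with noncompact set $U$}
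\label{sec:noncompact}

Now let $U$ be any semialgebraic set, and define $\rho_d(U)$ and $e_d$ as before.
Following \cite{WG}, let $\tilde g(x,u_0,u)$ be the homogenization of $g$ in $u$.
Let $\widehat U$ be the closure of $\{(1,u)/\|(1,u)\|\mid u\in U\}$. It is compact
and semialgebraic, and it is the index set used in \cite{WG} when $U$ is closed
at $\infty$. Write $\hat\rho_d$ for the bound of order $d$ obtained from the cuts
$\tilde g(\cdot,\tilde u)$ with $\tilde u\in\widehat U$.

\begin{prop}\label{prop:hom}
We have $\rho_d(U)\le\hat\rho_d\le\rho_{d+D}(U)$.
\end{prop}
\begin{proof}
Each original cut is a positive multiple of a new cut, which gives the first
inequality. Conversely, each new cut is a limit of positive multiples of
original cuts. Take a certificate of order $d$ for $f-\gamma$ and replace its
finitely many cuts by such approximations. The error is an arbitrarily small
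polynomial of degree at most $2d+D$. By Lemma \ref{lem:ball}(a), an arbitrarily
small constant absorbs it.
\end{proof}

So homogenization does not change the rate of $e_d$. The results above apply
with $\nu$, regularity and $\kappa$ computed from $\widehat U$, whether or not $U$
is closed at $\infty$. The statements about Algorithm \ref{alg} then refer to the
homogenized problem.

Regularity may fail, as it does in \cite[Example 4.1]{WG}. Even so, $\nu$ is
continuous and semialgebraic, and it vanishes only on $K$. By the
\L{}ojasiewicz inequality, Theorem \ref{th:upper} always applies with some
$\alpha>0$. The next result shows that its exponent cannot be improved.

\begin{theorem}\label{th:slow}
Let $0<b\le r$ be even integers. For the problem
\[
\left\{\begin{aligned}
\min_{x\in\RR^2}&\ -x_1^b\\
\text{\upshape s.t.}&\ (x_2-u)^2-x_1^r\ge0,\ \forall\,u\in\RR,\\
&\ 1-x_1^2-x_2^2\ge0,
\end{aligned}\right.
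\]
we have $e_d=\Theta(d^{-2b/r})$. Thus every rational number in $(0,2]$ is the
exact exponent of a SIPP problem in two variables.
\end{theorem}
\begin{proof}
Taking $u=x_2$ shows that $x_1=0$ on $K$, so $f^*=0$. It also shows that the
homogenized problem has $\nu(x)\ge x_1^r/2$ on $B$. Hence $f\ge-(2\nu)^{b/r}$ on
$B$. The upper bound follows from Theorem \ref{th:upper} and Proposition
\ref{prop:hom}.

For the lower bound, let $Z$ be a standard Gaussian variable and write
$\|\cdot\|_2$ for the $L^2$ norm. Let $\phi$ be a polynomial in $Z$ of degree at
most $d$. Expanding in Hermite polynomials shows that $\|\phi'\|_2$ and
$\|Z\phi-\phi'\|_2$ are at most $\sqrt{d+1}\,\|\phi\|_2$. For every $z\in\RR$,
integration by parts gives
\[
\|\phi\|_2^2=\mathbb E\big[(Z-z)\phi\cdot(Z\phi-2\phi')\big].
\]
By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:herm}
\|Z\phi\|_2^2\le4(d+1)\|\phi\|_2^2,\qquad
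\|(Z-z)\phi\|_2^2\ge\frac{\|\phi\|_2^2}{4(d+1)} .
\end{equation}

Define $s,a>0$ and a functional $L$ by
\[
s^2=\frac1{8(d+1)},\qquad a^r=\frac1{32(d+1)^2},\qquad
L(h)=\mathbb E\,h(a,sZ).
\]
For $h\in\RR[x]_d$ and $u\in\RR$, the inequalities \eqref{eq:herm} give
\[
L(h^2\theta_0)\ge(\tfrac12-a^2)L(h^2),\qquad
L\big(h^2(x_2-u)^2\big)\ge a^rL(h^2)=L(h^2x_1^r).
\]
For large $d$ we have $a^2\le\frac12$, so $L$ is nonnegative on $Q_d(U)$.
Therefore $\rho_d(U)\le L(f)=-a^b$.
\end{proof}

The same proof works for $U=[-1,1]$. These slow rates therefore come from the
loss of regularity, and also occur with compact index sets.

\appendix
\section{Sums of squares kernels}

The weights below are those of the classical Fej\'er--Korovkin kernel.

\begin{lemma}\label{lem:kernel}
There is an integer $C$, depending only on $n$, $D$ and $R$, with the following
property. For each integer $N\ge1$ there are finitely many points $z\in\RR^n$ and
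SOS polynomials $K_z$ of degree at most $CN$ such that $S=\sum_zK_z$ and
$W=\sum_zK_z\|x-z\|^2$ satisfy
\[
CN^{-2}-W\in Q^0_{CN},\qquad
C\|h\|N^{-2}+(1-S)h\in Q^0_{CN}\quad(h\in\RR[x]_D).
\]
\end{lemma}
\begin{proof}
Scale so that $R=1$. Put $M=N+2$ and $z_j=-\pi+2\pi j/M$ for $1\le j\le M$. Let
\[
a_l=\sqrt{2/M}\,\sin\frac{(l+1)\pi}M,\qquad
\phi_j(t)=M^{-1/2}\sum_{l=0}^Na_le^{\mathrm il(t-z_j)} .
\]
By discrete orthogonality,
\[
\sum_j|\phi_j(t)|^2=\sum_la_l^2=1,\qquad
\sum_j|\phi_j(t)|^2\cos(t-z_j)=\sum_la_la_{l+1}=\cos\frac\pi M .
\]
For $|t|\le1$ we have $|t-z_j|\le\pi+1$, so $(t-z_j)^2\le C(1-\cos(t-z_j))$. Hence
$\sum_j|\phi_j(t)|^2(t-z_j)^2\le CN^{-2}$.

Since $|\phi_j^{(r)}|\le N^r$ on $\RR$, the Taylor polynomial $\psi_j$ of $\phi_j$
of degree $6N-1$ has error at most $N^{6N}/(6N)!\le2^{-6N}$ on $[-1,1]$. Let $k_j$
be $(\operatorname{Re}\psi_j)^2+(\operatorname{Im}\psi_j)^2$ divided by the
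maximum of $\sum_l|\psi_l|^2$ on $[-1,1]$. On this interval, $s=\sum_jk_j$ and
$w=\sum_jk_j\,(t-z_j)^2$ satisfy
\[
1-CN^{-2}\le s\le1,\qquad w\le CN^{-2}.
\]

Write $h_1\preceq h_2$ if $h_2-h_1\in Q^0_{CN}$. A polynomial of degree at most
$2j$ that is nonnegative on $[-1,1]$ equals $\sigma+(1-t^2)\sigma'$, where
$\sigma,\sigma'$ are SOS and both terms have degree at most $2j$. So the last
three inequalities hold with $\preceq$ when $t$ is replaced by $x_i$.

For $z=(z_{j_1},\dots,z_{j_n})$ put $K_z=\prod_ik_{j_i}(x_i)$. Then
\[
1-S=\sum_i(1-s(x_i))\prod_{l<i}s(x_l),\qquad
W=\sum_iw(x_i)\prod_{l\ne i}s(x_l).
\]
Each product of distinct factors $s(x_l)$ is SOS, and is $\preceq1$ by the same
telescoping. Put $E=1-S$. For a suitable $\delta=CN^{-2}$ we get $W\preceq\delta$
and $0\preceq E\preceq\delta$. The identity
\[
2\delta(\delta^2-E^2)=(\delta+E)^2(\delta-E)+(\delta-E)^2(\delta+E)
\]
gives $E^2\preceq\delta^2$. If $\|h\|=1$, then $h^2\preceq C$ by Lemma
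\ref{lem:ball}(a), and so
\[
2\delta Eh=(E+\delta h)^2-E^2-\delta^2h^2\succeq-C\delta^2 .\qedhere
\]
\end{proof}

\section{A Bernstein type inequality}

We use two classical inequalities of Bernstein \cite{BE}. If $P$ has degree at
most $N$ and $|P|\le M$ on $[-a,a]$, then
\begin{equation}\label{eq:bern}
|P'(s)|\le\frac{NM}{\sqrt{a^2-s^2}}\quad(|s|<a),\qquad
|P(\zeta)|\le Me^{N|\zeta|/a}\quad(\zeta\in\mathbb C).
\end{equation}
The second follows from the growth bound on ellipses, because
$r+\sqrt{1+r^2}\le e^r$ for $r\ge0$.

\begin{lemma}\label{lem:bern}
Fix a subspace $T\subseteq\RR^n$, a vector $w$ and a number $a>0$, and put
$\eta=a/16$. There is a constant $C$ with the following property. Let $d\ge1$,
and let $R_i$ be finitely many polynomials of degree at most $2d$. Suppose that
$\sum_i|R_i|\le1$ at all points \eqref{eq:arcs} with $|s|\ge\eta/d$. Then
\[
\sum_i|R_i(0)|\le2,\qquad
\sum_i|R_i(x)-R_i(0)|\le Cdt\quad(x\in\Omega_t,\ dt\le1/C).
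\]
\end{lemma}
\begin{proof}
By considering all sums $\sum_i\pm R_i$, we reduce to a single polynomial $H$.
Fix $v,y$ as in \eqref{eq:arcs}. The polynomial $P(s)=H(sv+s^2(w+y))$ has degree
at most $4d$. Let $M$ be the maximum of $|P|$ on $[-a,a]$. By \eqref{eq:bern},
$|P'|\le8dM/a$ for $|s|\le\eta/d$. Hence $M\le1+M/2$, that is, $M\le2$. This proves
the first claim.

Write $H(sv+s^2z)=\sum_js^jH_j(v,z)$. The polynomial $H_j$ has degree at most
$j$. Cauchy's estimate on the circle $|\zeta|=a/(4d)$, together with
\eqref{eq:bern}, gives
\[
|H_j(v,w+y)|\le2e\,(4d/a)^j\qquad(v\in T,\ \|v\|,\|y\|\le a).
\]
Now apply the second inequality of \eqref{eq:bern} to $H_j$ on the lines through
$(0,w)$ in $T\times\RR^n$. Since $\deg H_j\le j$, we get $|H_j(v,z)|\le(Cd)^j$ for
$j\ge1$ and $\|v\|,\|z\|\le1$. Therefore $|H(x)-H(0)|\le\sum_{j\ge1}(Cdt)^j$ on
$\Omega_t$, which proves the second claim.
\end{proof}

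\end{document}
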